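\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,bm}
\usepackage{amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\one}{\bm{1}}
\newcommand{\Q}{\mathcal{Q}}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of Linear Convergence for Nash Equilibrium Seeking in
Consistency-Constrained Multi-Coalition Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhou, Lv, Wen, L\"u and Zheng proved that a discrete-time algorithm for
consistency-constrained multi-coalition games converges linearly to the Nash
equilibrium (NE) over unbalanced directed networks, for an explicit range of
step sizes. Their proof, like those for related algorithms, estimates several
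coupled errors one by one. This paper gives a shorter proof that avoids these
estimates. The three updating laws are treated as one linear system driven by
the local gradients, and its transfer function is split into an integrator and
a stable remainder. The integrator is lossless, so convergence follows from
strong monotonicity and the gain of the remainder. It is shown that the
resulting step-size range contains the original one, with a margin of a factor
$2\sqrt N$ for $N$ coalitions. Convexity of the individual costs is not needed.
\end{abstract}

\section{Introduction}
Networked games in which the players are groups of agents combine two familiar
problems, distributed optimization inside each group and Nash equilibrium (NE)
seeking between the groups. When the members of a group must also settle on one
decision, the game is called a \textit{consistency-constrained multi-coalition
game}. For such games, Zhou \textit{et al.} \cite{zhou} combined push-pull
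gradient tracking \cite{pushpull} with a leader-following state estimator.
Their main theorem states that this algorithm converges linearly over strongly
connected directed graphs whenever the step size is at most an explicit
constant. The aim here is a simpler proof of that theorem, including its
step-size range.

Existing convergence proofs for multi-coalition games follow each source of
error separately. In \cite{zhou}, recursions are derived for four errors, a
dissipation inequality is proved for each, and the four inequalities are
combined with tuned weights. For related algorithms,
\cite{meng,zimmermann,pang,wang} bound several error norms by a linear system
of inequalities and then show that this system is stable for small step sizes.
The general framework of \cite{carnevale} uses singular perturbations and
separate Lyapunov functions for the slow and the fast dynamics. A second line
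of work is based on input-output methods. Optimization algorithms are modeled
as linear systems in feedback with a gradient in \cite{lessard}, and the
transfer functions of distributed algorithms are factored in \cite{vanscoy}.
Small-gain arguments for gradient tracking appear in \cite{diging} and, in the
frequency domain for undirected graphs, in \cite{tian}. Passivity is used for
continuous-time NE seeking in \cite{gadjov}.

This paper takes the input-output route. The diagonalization used in
\cite{tian} is unavailable, since the algorithm has three different
nonsymmetric mixing matrices, and it turns out to be unnecessary. Seen from the
local gradients, the whole algorithm is an integrator in series with a stable
filter, and the step size only scales the loop. This is the setting of low-gain
integral control \cite{logemann,coughlan}, where strong monotonicity is a known
sufficient condition \cite{desoer,simpson}. From that literature we borrow the
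device of splitting off the pole at $z=1$. The passage from square summability
to a linear rate is the discrete form of an argument of Datko \cite{datko}.
Both are carried out in full below.

The contribution has three parts. (i) Linear convergence is proved from one
transfer function and one scalar inequality, with no recursions for consensus,
estimation or tracking errors and no weights to tune. (ii) The proof gives a
step-size bound in terms of a single gain, and this bound is proved to exceed
that of \cite{zhou} in every instance. (iii) The individual costs need not be
convex or twice differentiable.

Section \ref{sec.problem} describes the game and Section \ref{sec.algorithm}
recalls the algorithm. The proof is in Section \ref{sec.convergence}. Section
\ref{sec.discussion} relates it to earlier analyses, Section \ref{sec.example}
evaluates the bounds in an example, and Section \ref{sec.conclusion} concludes.
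The two step-size bounds are compared in the appendix.

\textbf{Notation}. We write $\|\cdot\|$ for the Euclidean and spectral norms,
$\otimes$ for the Kronecker product, and $\one_n$ for the all-ones vector in
$\mathbb R^n$. For a sequence $\bm a$, let
$\|\bm a\|_K=(\sum_{k=0}^{K-1}\|\bm a(k)\|^2)^{1/2}$. A matrix is Schur if its
eigenvalues lie in the open unit disk. A rational matrix $S(z)$ is stable if it
is proper and its poles lie in that disk. It then acts on sequences by causal
convolution, and Parseval's identity gives
\begin{equation}\label{eq.parseval}
\|S\bm a\|_K\le\max_{|z|=1}\|S(z)\|\,\|\bm a\|_K\quad\text{for all }K.
\end{equation}

\section{Problem Formulation}\label{sec.problem}
There are $N$ coalitions, and coalition $i$ consists of the agents
$i1,\dots,in_i$. Let $n=\sum_in_i$ and $\bar n=\max_in_i$. As is implicit in
\cite{zhou}, $n\ge2$. The agents communicate over a directed graph $\mathcal G$
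with Laplacian $\mathcal L$. We set $a_{ij}^{pq}=1$ if $pq\ne ij$ sends
information to $ij$, and $a_{ij}^{pq}=0$ otherwise. The subgraph induced by
coalition $i$ is $\mathcal G_i$.

\begin{assumption}\label{as.graph}
Each of $\mathcal G,\mathcal G_1,\dots,\mathcal G_N$ is strongly connected.
\end{assumption}

Agent $ij$ holds a state $x_{ij}\in\mathbb R$. These states are stacked into
$\bm x_i\in\mathbb R^{n_i}$ and $\bm x=(\bm x_i,\bm x_{-i})\in\mathbb R^n$. The
agent has a cost $f_{ij}(\bm x)$, and its coalition has the cost
$f_i=\sum_jf_{ij}$. With $E=\diag\{\one_{n_1},\dots,\one_{n_N}\}$, the states
that satisfy the consistency constraints are those of the form $E\bm y$,
$\bm y\in\mathbb R^N$.

\begin{definition}
A state $\bm x^*=E\bm y^*$ is an NE if
$f_i(\bm x^*)\le f_i(\theta\one_{n_i},\bm x^*_{-i})$ for all $i$ and all
$\theta\in\mathbb R$.
\end{definition}

\begin{assumption}\label{as.lip}
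Each $f_{ij}$ is differentiable, and $\nabla f_{ij}$ has the Lipschitz constant
$l_{ij}>0$.
\end{assumption}

The pseudo gradient $\Q:\mathbb R^N\to\mathbb R^N$ has the entries
$\Q_i(\bm y)=\one_{n_i}\T\frac{\partial f_i}{\partial\bm x_i}(E\bm y)$.

\begin{assumption}\label{as.mono}
There is $l>0$ such that
$(\bm y-\bm y')\T(\Q(\bm y)-\Q(\bm y'))\ge l\|\bm y-\bm y'\|^2$ for all
$\bm y,\bm y'\in\mathbb R^N$.
\end{assumption}

The map $\bm y\mapsto\bm y-t\Q(\bm y)$ is a contraction for small $t>0$, so
$\Q$ has exactly one zero $\bm y^*$. Since $\Q_i$ increases with $y_i$, the
function $f_i(E\bm y)$ is convex in $y_i$. Hence $\bm x^*=E\bm y^*$ is the
unique NE.

\begin{remark}
These are the assumptions of \cite{zhou}, except that there each $f_{ij}$ is
also required to be convex and $C^2$.
\end{remark}

\section{Distributed Discrete-Time NE Seeking Algorithm}\label{sec.algorithm}
Coalition $i$ uses two $n_i\times n_i$ weight matrices $R_i=[r_{ij}^{im}]$ and
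$C_i=[c_{ij}^{im}]$ with $R_i\one_{n_i}=\one_{n_i}$ and
$\one_{n_i}\T C_i=\one_{n_i}\T$. Their $(j,m)$ entries are positive if $m=j$ or
$a_{ij}^{im}=1$, and zero otherwise. Agent $ij$ keeps gradient trackers
$\psi_{ij}^{im}$, $m=1,\dots,n_i$, and an estimate
$\bm\xi_{ij}=[\xi_{ij}^{pq}]\in\mathbb R^n$ of $\bm x$. The algorithm of
\cite{zhou}, with the self-weights included in the sums as in its matrix form,
is
\begin{align*}
x_{ij}(k+1)={}&\sum_{t}r_{ij}^{it}x_{it}(k)
 -\frac{\alpha}{n_i}\sum_m\psi_{ij}^{im}(k),\\
\psi_{ij}^{im}(k+1)={}&\sum_tc_{ij}^{it}\psi_{it}^{im}(k)
 +\frac{\partial f_{ij}}{\partial x_{im}}(\bm\xi_{ij}(k+1))\\
 &-\frac{\partial f_{ij}}{\partial x_{im}}(\bm\xi_{ij}(k)),\\
\xi_{ij}^{pq}(k+1)={}&\xi_{ij}^{pq}(k)-\frac1{\gamma_{ij}^{pq}}
 \Big(\sum_{st}a_{ij}^{st}\big(\xi_{ij}^{pq}(k)-\xi_{st}^{pq}(k)\big)\\
 &+a_{ij}^{pq}\big(\xi_{ij}^{pq}(k)-x_{pq}(k)\big)\Big).
\end{align*}
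Here $\alpha>0$ and $\gamma_{ij}^{pq}>a_{ij}^{pq}+\sum_{st}a_{ij}^{st}$. The
values $x_{ij}(0)$ and $\bm\xi_{ij}(0)$ are arbitrary, and
$\psi_{ij}^{im}(0)=\frac{\partial f_{ij}}{\partial x_{im}}(\bm\xi_{ij}(0))$.

For the collective form, stack the estimates into $\bm\xi\in\mathbb R^{n^2}$.
Let $\bm\phi,G(\bm\xi)\in\mathbb R^n$ have the entries
\[
\phi_{ij}=\sum_m\psi_{ij}^{im},\qquad
G_{ij}(\bm\xi)=\sum_m\frac{\partial f_{ij}}{\partial x_{im}}(\bm\xi_{ij}).
\]
Put $R=\diag\{R_i\}$, $C=\diag\{C_i\}$, $\Theta=\diag\{I_{n_i}/n_i\}$,
$U=\one_n\otimes I_n$, and
\[
H=\diag\{1/\gamma_{ij}^{pq}\}\big(\mathcal L\otimes I_n
 +\diag\{a_{ij}^{pq}\}\big),\quad M=I-H.
\]
Then $\bm\phi(0)=G(\bm\xi(0))$ and
\begin{equation}\label{eq.alg}
\begin{aligned}
\bm x(k+1)&=R\bm x(k)-\alpha\Theta\bm\phi(k),\\
\bm\phi(k+1)&=C\bm\phi(k)+G(\bm\xi(k+1))-G(\bm\xi(k)),\\
\bm\xi(k+1)&=M\bm\xi(k)+HU\bm x(k).
\end{aligned}
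\end{equation}
Finally, let $J=UE$ and $\Lambda=\diag\{\sqrt{n_i}\,l_{ij}\}$, and set
\[
L_i^2=n_i\sum_jl_{ij}^2,\qquad L=\max_iL_i=\|E\T\Lambda\|.
\]
Note that $\|J\|=\sqrt{n\bar n}$. The definition of $\Q$ and Assumption
\ref{as.lip} give
\begin{equation}\label{eq.G}
\begin{gathered}
E\T G(J\bm y)=\Q(\bm y),\\
\|\Lambda^{-1}(G(\bm\xi)-G(\bm\xi'))\|\le\|\bm\xi-\bm\xi'\|.
\end{gathered}
\end{equation}

\section{Convergence Analysis}\label{sec.convergence}
We use two consequences of the Perron--Frobenius theorem \cite[Ch.~8]{horn}.
First, $R_i$ and $C_i$ are primitive. So there are positive vectors with
$u_i\T R_i=u_i\T$, $C_iv_i=v_i$ and
$u_i\T\one_{n_i}=\one_{n_i}\T v_i=n_i$, and with the projections
\[
P_i=\one_{n_i}u_i\T/n_i,\qquad \Pi_i=v_i\one_{n_i}\T/n_i,
\]
the matrices $\bar R_i=R_i-P_i$ and $\bar C_i=C_i-\Pi_i$ are Schur. Dropping
the index $i$ denotes the corresponding block diagonal matrix.

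Second, an irreducible nonnegative matrix is Schur if its row sums are at most
$1$ and one of them is less than $1$. Grouping the coordinates of $\bm\xi$ by
the estimated agent $pq$ splits $M$ into blocks of this kind, with row sums
$1-a_{ij}^{pq}/\gamma_{ij}^{pq}$. Thus $M$ is Schur and $H$ is invertible.

\subsection{Steady states and free response}
Let $\tilde{\bm x}=\bm x-\bm x^*$, $\bm e=\bm\xi-J\bm y^*$ and
\begin{equation}\label{eq.g}
\bm g=\Lambda^{-1}\big(G(J\bm y^*+\bm e)-G(J\bm y^*)\big),
\end{equation}
so that $\|\bm g\|\le\|\bm e\|$. With $\bm p=\bm\phi-\Lambda\bm g$, the
algorithm \eqref{eq.alg} becomes the linear system
\begin{equation}\label{eq.lin}
\begin{aligned}
\bm p(k+1)&=C\bm p(k)+(C-I)\Lambda\bm g(k),\\
\tilde{\bm x}(k+1)&=R\tilde{\bm x}(k)-\alpha\Theta(\bm p(k)+\Lambda\bm g(k)),\\
\bm e(k+1)&=M\bm e(k)+HU\tilde{\bm x}(k),
\end{aligned}
\end{equation}
closed by the static feedback \eqref{eq.g}. Its state is
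$\bm w=(\bm p,\tilde{\bm x},\bm e)$. The subspace
$\mathcal W=\{\bm w:E\T\bm p=0\}$ is invariant because $E\T C=E\T$. The
algorithm starts in $\mathcal W$ because
$E\T\bm p(0)=E\T G(J\bm y^*)=\Q(\bm y^*)=0$. From now on $\bm w(0)$ is any
point of $\mathcal W$, and $c$ denotes constants that depend on neither
$\bm w(0)$ nor the horizon $K$.

On $\mathcal W$ we have $C\bm p=\bar C\bm p$. The state matrix of
\eqref{eq.lin} is block triangular, so on $\mathcal W$ it has the eigenvalue
$1$ with algebraic multiplicity $N$, and all its other eigenvalues lie in the
open unit disk. The steady states $(0,E\bm y,J\bm y)$ supply $N$ independent
eigenvectors for the eigenvalue $1$. Therefore the free response, obtained with
$\bm g=0$, converges geometrically to a steady state, and its
$\bm e$-component satisfies
\begin{equation}\label{eq.free}
\|\bm e_{\rm free}-J\bm\zeta_0\|_K+\|\bm\zeta_0\|\le c\|\bm w(0)\|
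\end{equation}
for some $\bm\zeta_0\in\mathbb R^N$.

\subsection{Transfer function construction}
Define the stable matrices $\Phi_M=(zI-M)^{-1}$,
$\Phi_R=(zI-\bar R)^{-1}(I-P)$ and $\Phi_C=(zI-\bar C)^{-1}(I-\Pi)$. Splitting
along the ranges and kernels of $P$ and $\Pi$ gives
\begin{equation}\label{eq.filters}
\begin{aligned}
F_R&:=(z-1)(zI-R)^{-1}=P+(z-1)\Phi_R,\\
F_C&:=(z-1)(zI-C)^{-1}=\Pi+(z-1)\Phi_C.
\end{aligned}
\end{equation}
In \eqref{eq.lin}, the transfer function from $\bm g$ to
$\bm p+\Lambda\bm g$ is $F_C\Lambda$. As $\Theta$ commutes with $C$, the
transfer function from $\bm g$ to $\bm e$ is $-\alpha F(z)/(z-1)$, where
\[
F(z)=\Phi_MHUF_RF_C\Theta\Lambda .
\]
This matrix is stable and does not depend on $\alpha$. Since
$\Phi_M(1)H=I$,
\[
F(1)=UP\Pi\Theta\Lambda=JDE\T\Lambda,\qquad
D=\diag\{u_i\T v_i/n_i^3\}\succ0.
\]
Now put
\begin{equation}\label{eq.S}
S(z)=\frac{F(1)-F(z)}{z-1}+\frac{F(1)}2,\quad
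\kappa=\max_{|z|=1}\|S(z)\|.
\end{equation}
The singularity at $z=1$ is removable, so $S$ is stable, and $\kappa>0$ because
$S(\infty)=F(1)/2\ne0$. By construction,
\begin{equation}\label{eq.split}
-\frac{\alpha F(z)}{z-1}
=-\alpha JD\Big(\frac1{z-1}+\frac12\Big)E\T\Lambda+\alpha S(z).
\end{equation}
The first term is a trapezoidal integrator. Its input is
$\hat\Q:=E\T\Lambda\bm g=E\T G(\bm\xi)$, the vector of coalition gradients
evaluated at the local estimates. To write \eqref{eq.split} in the time domain,
let $\bm\zeta(0)=\bm\zeta_0$ and
\[
\bm\zeta(k+1)=\bm\zeta(k)-\alpha D\hat\Q(k),\quad
\bm\eta(k)=\frac{\bm\zeta(k)+\bm\zeta(k+1)}2 .
\]
Adding the free and the forced responses gives $\bm e=J\bm\eta+\bm\delta$ with
$\bm\delta=\alpha S\bm g+\bm e_{\rm free}-J\bm\zeta_0$. By
\eqref{eq.parseval}, \eqref{eq.free} and $\|\bm g\|\le\|\bm e\|$,
\begin{equation}\label{eq.delta}
\|\bm\delta\|_K\le\alpha\kappa\|\bm e\|_K+c\|\bm w(0)\|.
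\end{equation}

\subsection{Convergence of the closed loop}
\begin{theorem}\label{th.main}
Let Assumptions \ref{as.graph}--\ref{as.mono} hold, and let
\begin{equation}\label{eq.alphastar}
0<\alpha<\alpha^*:=\frac{l}{\kappa\,(l+L\sqrt{n\bar n})}.
\end{equation}
Then, for all initial values $\bm x(0)$ and $\bm\xi(0)$, the states $\bm x(k)$
generated by the algorithm converge linearly to the NE $\bm x^*$.
\end{theorem}

\begin{proof}
Since $\bm\xi=J(\bm y^*+\bm\eta)+\bm\delta$, \eqref{eq.G} gives
$\|\hat\Q-\Q(\bm y^*+\bm\eta)\|\le L\|\bm\delta\|$. With Assumption
\ref{as.mono} and $\Q(\bm y^*)=0$, it follows that
\[
l\|\bm\eta\|^2-L\|\bm\eta\|\|\bm\delta\|\le\bm\eta\T\hat\Q .
\]
The right-hand side telescopes, because
\[
2\alpha\bm\eta(k)\T\hat\Q(k)
=\bm\zeta(k)\T D^{-1}\bm\zeta(k)-\bm\zeta(k+1)\T D^{-1}\bm\zeta(k+1).
\]
Summing over $k<K$ yields
$l\|\bm\eta\|_K^2\le L\|\bm\eta\|_K\|\bm\delta\|_K+c\|\bm w(0)\|^2$, and hence
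$\|\bm\eta\|_K\le(L/l)\|\bm\delta\|_K+c\|\bm w(0)\|$. From
$\bm e=J\bm\eta+\bm\delta$ and \eqref{eq.delta},
\begin{align*}
\|\bm e\|_K&\le\big(1+L\|J\|/l\big)\|\bm\delta\|_K+c\|\bm w(0)\|\\
&\le(\alpha/\alpha^*)\|\bm e\|_K+c\|\bm w(0)\|.
\end{align*}
As $\alpha<\alpha^*$, we obtain $\|\bm e\|_K\le c\|\bm w(0)\|$ for all $K$.

The same bound holds for $\bm p$, which is driven by $\bm g$ through the Schur
matrix $\bar C$. It also holds for $\tilde{\bm x}$, since
$HU\tilde{\bm x}(k)=\bm e(k+1)-M\bm e(k)$ and $HU$ is injective. So there is
$c_0>1$ with $\sum_{k\ge0}\|\bm w(k)\|^2\le c_0\|\bm w(0)\|^2$ for every
$\bm w(0)\in\mathcal W$. The closed loop is time invariant, so this applies
from any time $k$ on. The tails $s_k=\sum_{t\ge k}\|\bm w(t)\|^2$ therefore
satisfy $s_k\le c_0(s_k-s_{k+1})$, and
\[
\|\bm x(k)-\bm x^*\|^2\le s_k\le c_0(1-1/c_0)^k\|\bm w(0)\|^2.\qedhere
\]
\end{proof}

We now recover the theorem of \cite{zhou}. Its constants take a compact form
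with the following abbreviation. For a Schur matrix $X$, let $W$ solve
$X\T WX-W=-I$, and put
\[
\omega(X,Y)=4\|X\T WY\|^2+2\|Y\T WY\|.
\]
Write $h=\|H\|$, $\mu=\omega(M,I)$, $\rho_i=\omega(\bar R_i,I-P_i)$ and
$\chi_i=\omega(\bar C_i,I-\Pi_i)$. The constants of \cite[Theorem~1]{zhou},
where $\beta$ is called $\beta_{\psi\xi}$, are then
\begin{gather*}
\beta=h^2\max_{i,j}\chi_il_{ij}^2,\qquad
\gamma_1=\frac8l\max_i\frac{n_i^3\|u_i\|^2}{(u_i\T v_i)^2},\\
\gamma_2=\frac{8L^2}l+4\beta\gamma_1,\qquad
\gamma_3=4n(\beta\gamma_1+\mu h^2\gamma_2),\\
b_{0i}=n_i+\Big(\frac1{n_i}+\bar n\Big)\frac{\|v_i\|^2L_i^2}{n_i},\qquad
b_{1i}=\frac{\|u_i\|^2b_{0i}}{n_iu_i\T v_i},\\
b_{2i}=\frac{n\mu\|u_i\|^2b_{0i}}{n_i^3},\qquad
b_{3i}=\frac{\rho_ib_{0i}}{2n_i^2},\\
\sigma=\max_ib_{1i}+\gamma_2\max_ib_{2i}+\gamma_3\max_ib_{3i}.
\end{gather*}

\begin{corollary}[{\cite[Theorem~1]{zhou}}]\label{cor.zhou}
Under Assumptions \ref{as.graph}--\ref{as.mono}, the agent states converge
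linearly to the NE whenever
\begin{equation}\label{eq.alpha0}
0<\alpha\le\alpha_0:=\min\Big\{\frac l{2N\sigma},\frac{\gamma_1}{8\sigma},
\frac{\gamma_2}{8\sigma},1\Big\}.
\end{equation}
\end{corollary}

\begin{proof}
Lemma \ref{lem.compare} in the appendix gives $\alpha_0<\alpha^*$, so Theorem
\ref{th.main} applies.
\end{proof}

\begin{remark}
The analysis uses only \eqref{eq.alg}, so it also covers the reduced-order
algorithm of \cite[Corollary~1]{zhou}. Like the theorem of \cite{zhou},
Corollary \ref{cor.zhou} asserts a linear rate without specifying it. We do not
compare $1-1/c_0$ with the contraction factor that appears inside the original
proof.
\end{remark}

\section{Discussions}\label{sec.discussion}
\subsection{Comparison to the existing proofs}
In \cite{zhou,meng,zimmermann}, the reference point is a weighted average of
the agent states. Each laboriously bounded error feeds into the motion of this
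average and into the other errors, and the loops must be closed by tuned
weights or by the spectral radius of a comparison matrix. The reference
$\bm\eta$ used here integrates the coalition gradients exactly. The consensus,
estimation and tracking errors are all contained in the linear term
$\alpha S\bm g$, whose stability is automatic. Taking $\bm\eta$ at the midpoint
also removes the usual $\alpha^2$ term from the descent inequality. No Lyapunov
equation is used for Theorem \ref{th.main}. Such equations occur in the
appendix only because $\alpha_0$ is defined through them.

The dependence on the monotonicity constant improves as well. With the network
and the $l_{ij}$ fixed, $\kappa$ does not depend on $l$. Thus $\alpha^*$ is of
order $l$ as $l\to0$, whereas $\alpha_0=O(l^2)$ because $\gamma_2\ge8L^2/l$.

\subsection{Networked games among individual players}
If every $n_i=1$, then $F_R=F_C=\Theta=I$ and $S=(\Phi_M+I/2)U\Lambda$. The
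impulse response of $S$ is nonnegative, so on the unit circle the entries of
$S(z)$ are bounded in modulus by those of $S(1)$. The gain therefore has the
closed form
\begin{equation}\label{eq.closed}
\kappa=\|(H^{-1}+I/2)U\Lambda\|.
\end{equation}

\section{Numerical Example}\label{sec.example}
The two bounds can be evaluated by hand for two single-agent coalitions that
communicate in both directions. Take $l_{ij}=1$ and $\gamma_{ij}^{pq}=3$
throughout, so that $l\le1$. After reordering, $H^{-1}$ consists of two blocks
$\big[\begin{smallmatrix}6&3\\3&3\end{smallmatrix}\big]$. Formula
\eqref{eq.closed} gives $\kappa^2=9.5^2+6.5^2=132.5$, and hence
$\alpha^*>0.035\,l$. On the other hand, $\gamma_2=8/l$, $b_{2i}=6\mu$, and
$\mu\ge\|H^{-1}\|^2>61.6$ by Lemma \ref{lem.resolvent}. It follows that
$\alpha_0\le l^2/(192\mu)<8.5\times10^{-5}\,l^2$. In this instance the
guaranteed range of step sizes grows by a factor of more than $400$.

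\section{Conclusion}\label{sec.conclusion}
The linear convergence theorem of \cite{zhou} has been derived by splitting one
transfer function into a lossless integrator and a stable remainder. The
argument covers a larger range of step sizes under weaker assumptions on the
costs. It relies on fixed weights and unconstrained states. Switching
topologies and projected updates would require further ideas.

\appendix
\begin{lemma}\label{lem.resolvent}
If $X$ is Schur and $|z|=1$, then $\|(zI-X)^{-1}Y\|^2\le\omega(X,Y)$.
\end{lemma}

\begin{proof}
Let $z\bm a=X\bm a+Y\bm r$ with $\|\bm r\|=1$. Evaluating the Hermitian form of
$W$ on both sides and using $X\T WX-W=-I$ gives
\begin{align*}
\|\bm a\|^2&\le2\|X\T WY\|\|\bm a\|+\|Y\T WY\|\\
&\le\tfrac12\|\bm a\|^2+\tfrac12\omega(X,Y).\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem.compare}
Under Assumptions \ref{as.graph}--\ref{as.mono},
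$\alpha_0\le\alpha^*/(2\sqrt N)$.
\end{lemma}

\begin{proof}
Put $b=\sigma/\gamma_2$ and $\tau_i^2=\|P_i\|^2+2h^2\rho_i$, where
$\|P_i\|^2=\|u_i\|^2/n_i\ge1$. Since $\gamma_3\ge4n\mu h^2\gamma_2$,
\[
b\ge b_{2i}+4n\mu h^2b_{3i}=n\mu\tau_i^2b_{0i}/n_i^2 .
\]
Keeping one term of $b_{0i}$ at a time gives, for every $i$,
\begin{align}
n\mu\tau_i^2&\le n_ib,\label{eq.a}\\
n\bar n\mu\tau_i^2\|v_i\|^2L_i^2&\le n_i^3b.\label{eq.b}
\end{align}

Let $|z|=1$. By Lemma \ref{lem.resolvent}, $\|\Phi_M\|^2\le\mu$, and the $i$th
blocks of $\Phi_R$ and $\Phi_C$ have squared norms at most $\rho_i$ and
$\chi_i$. Moreover, $\mu\ge2$ because $W\succeq I$, and $\mu h^2\ge1$ because
$\Phi_M(1)H=I$. Substituting \eqref{eq.filters} and
$\Phi_MH=I-(z-1)\Phi_M$ into \eqref{eq.S} gives $S=S_1-S_2-S_3$ with
\begin{align*}
S_1&=(\Phi_M+I/2)UP\Pi\Theta\Lambda,\\
S_2&=\Phi_MHU\Phi_R\Pi\Theta\Lambda,\\
S_3&=\Phi_MHUF_R\Phi_C\Theta\Lambda.
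\end{align*}
Here $\|U\|=\sqrt n$, and the factors to the right of $U$ are block diagonal.

The $i$th block of $\Pi\Theta\Lambda$ has norm $\|v_i\|L_i/n_i^2$. Both
$\|P_i\|$ and $h\sqrt{\rho_i}$ are at most $\tau_i$, so
\[
\|S_1\|+\|S_2\|\le\tfrac52\sqrt{n\mu}\,\max_i\tau_i\|v_i\|L_i/n_i^2 .
\]
The product of \eqref{eq.a} and \eqref{eq.b} says that
$\|J\|\sqrt n\,\mu\tau_i^2\|v_i\|L_i/n_i^2\le b$. Hence
\begin{equation}\label{eq.S12}
\|J\|(\|S_1\|+\|S_2\|)\le5b/(2\sqrt\mu)\le2b.
\end{equation}

The $i$th block of $F_R$ has squared norm at most
\[
(\|P_i\|+2\sqrt{\rho_i})^2\le(1+2/h^2)\tau_i^2\le3\mu\tau_i^2,
\]
and that of $h\Phi_C\Theta\Lambda$ has squared norm at most $\beta/n_i$. By
\eqref{eq.a}, $\|S_3\|^2\le3\mu\beta b$. From \eqref{eq.b} and
$u_i\T v_i\le\|u_i\|\|v_i\|$ we also have
$\mu\|J\|^2L_i^2\le n_i^3b/\|v_i\|^2\le l\gamma_1b/8$. Thus
\begin{equation}\label{eq.S3}
L^2\|J\|^2\|S_3\|^2\le\tfrac38\,l\beta\gamma_1b^2 .
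\end{equation}

Together, \eqref{eq.S12} and \eqref{eq.S3} give
\[
(\kappa L\|J\|)^2\le\big(8L^2+\tfrac34l\beta\gamma_1\big)b^2
\le l\gamma_2b^2=l\sigma b .
\]
By \eqref{eq.alpha0}, $\alpha_0\sigma\le l/(2N)$ and $\alpha_0b\le1/8$, so
$\alpha_0\kappa L\|J\|\le l/(4\sqrt N)$. Finally, $l\le L\|J\|$, since
\eqref{eq.G} shows that $L\|J\|$ is a Lipschitz constant of $\Q$. Therefore
$\alpha_0/\alpha^*\le2\alpha_0\kappa L\|J\|/l\le1/(2\sqrt N)$.
\end{proof}

\end{document}
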